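# The Exact Momentum Threshold for Muon under Shuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed momentum coefficient $\beta$, Muon can fail on a sum of $N$ smooth convex functions under every sequence of permutations. The known example needs $N(1-\beta)\gtrsim4\log N$ and restricts the stepsizes. We ask when failure survives every choice of both the permutations and the stepsizes, and we find the exact threshold $\beta_N$ for each $N\ge2$. If $\beta\ge\beta_N$, one problem-independent schedule drives the gradient to zero on every smooth problem satisfying the usual growth condition. If $\beta<\beta_N$, there is a convex quadratic problem on which no schedule changes the loss at all. The threshold is the root of an explicit equation, and $N(1-\beta_N)$ tends to a constant $a_*\approx0.5986$. For matrices of a fixed size, at least $2\times2$, the transition moves to $N(1-\beta)=\log N+\mathcal O(\log\log N)$, apart from a null set of coefficients.

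## 1 Introduction

We consider the finite-sum problem
$$\min_{W\in\mathbb R^{m\times n}}f(W)=\frac1N\sum_{i=1}^Nf_i(W),\qquad N\ge2 .$$
Muon [2] averages the component gradients in a buffer and moves along its polar factor:
$$M_t=\beta M_{t-1}+(1-\beta)\nabla f_{i_t}(W_t),\qquad W_{t+1}=W_t-\eta_t\mathrm P(M_t),\qquad M_{-1}=0. \tag{1}$$
Under shuffling, the indices $i_{kN},\dots,i_{kN+N-1}$ of each epoch form a permutation of $\{1,\dots,N\}$.

Huang, Pu and Johansson [1] proved an $\mathcal O(\varepsilon^{-3})$ complexity for (1) with $1-\beta=\Theta(\varepsilon)$. They also built a $2\times2$ problem on which every order fails when $N=4K+1$ and $(N+1)\beta^K<1$. They therefore advise raising $\beta$ when smaller stepsizes no longer help.

Their example assumes small stepsizes that are constant within epochs, and it needs some such restriction. Its iterates stay on a line, where the polar map is a sign. Stepsizes proportional to $\|M_t\|_*$ undo the sign and give shuffled SGD with momentum, which converges at fixed $\beta$ [3]. The example therefore does not show that $\beta$ has to change. This leads to our question:

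> *For which $(N,\beta)$ can the data order and the stepsizes make Muon converge, and when must $\beta$ be raised?*

Table 1 gives the answer in terms of $a:=N(1-\beta)$, the epoch length divided by the memory of the buffer.

**Table 1.** Failure and convergence at fixed momentum. The first two rows are stated for large $N$.

| Matrix size | Stepsizes | Some problem defeats every schedule | Every problem has a convergent schedule |
|---|---|---|---|
| $2\times2$ [1] | small, constant within epochs | $a\gtrsim4\log N$ | not addressed |
| fixed $m,n\ge2$ (this work) | arbitrary | $a\ge\log N$, almost every $\beta$ | $a\le\log N-2\log\log N-\mathcal O(1)$ |
| unrestricted (this work) | arbitrary | $a>N(1-\beta_N)$ | $a\le N(1-\beta_N)$ |

Our contributions are the following.

- **An exact threshold.** The component just visited carries a large weight in the buffer. Below $\beta_N$, earlier epochs cannot offset this weight, and the polar map can discard the true gradient entirely. At and above $\beta_N$, a greedy order equalizes all $N$ weights at a geometric rate.
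- **The role of the logarithm.** For fixed matrix size, the factor $\log N$ in [1] is necessary once all stepsizes are allowed, and its sharp constant is one. It disappears when $\min\{m,n\}\ge N$.
- **Consequences for the default coefficient.** With $\beta=0.95$, a universal schedule exists exactly when $N\le11$. For $N=12$, every schedule fails on a $64\times64$ problem. The example of [1] starts at $N=485$.

### 1.1 Related Work

**Counterexamples.** Karimireddy et al. [4] defeat momentum-free signSGD for all stepsizes by making $x_1+x_2$ a conserved quantity. Our conserved trace is a matrix form of their idea. Parshakova et al. [5] adapt it to Muon on nonsmooth functions, covering nonincreasing stepsizes for every $\beta$ and adaptive ones for $\beta<1/2$; see also [6]. These works do not optimize over data orders.

**Designed orders.** Reversed epochs [7] and gradient balancing [8] accelerate SGD by controlling unweighted gradient sums. Here the weights are geometric, and balancing decides whether the method converges at all. In fixed dimension we use the extreme-point technique known from the Steinitz lemma [9].

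**Discounted division.** Decomposing a target into a current payoff and a feasible continuation is standard in repeated games [10, 11]. Applied to whole epochs, the general lemma of that theory needs $\beta^N\ge1-1/N$, that is, $a=\mathcal O(1/N)$. Our condition $\beta\ge\beta_N$ is a discrete analogue of the mean condition of Wang and Wang [12] for joint mixability of monotone densities. Their theorem concerns continuous distributions, whereas we need permutations at finite $N$.

## 2 Problem Setting and Algorithm

**Notation.** We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_2$ for the Frobenius, nuclear and spectral norms, and $|\cdot|$ for the Euclidean norm. Set $r=\min\{m,n\}$ and $\lambda=\beta^N$. Logarithms are natural.

**Polar map.** If $M=U\Sigma V^\top$ is a compact SVD, then $\mathrm P(M)=UV^\top$, and $\mathrm P(0)=0$. Thus $\|\mathrm P(M)\|_2\le1$ and $\langle M,\mathrm P(M)\rangle=\|M\|_*$.

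### 2.1 Assumptions

We use the problem class of [1].

**Assumption 2.1.** Each $\nabla f_i$ is $L$-Lipschitz in the Frobenius norm, and $f^*=\inf f>-\infty$.

**Assumption 2.2.** For all $W$, $\frac1N\sum_i\|\nabla f_i(W)\|_F^2\le D_1\|\nabla f(W)\|_F^2+D_0$.

Put $\rho=\max\{0,D_1-1\}$ and $\Delta_f=f(W_0)-f^*$. The assumptions give
$$\|\nabla f_i(W)-\nabla f_i(X)\|_*\le Lr\|W-X\|_2, \tag{2}$$
$$\frac1N\sum_i\|\nabla f_i(X)-\nabla f(X)\|_*\le\sqrt{r\rho}\,\|\nabla f(X)\|_*+\sqrt{rD_0}. \tag{3}$$

### 2.2 Schedules and traps

A *schedule* consists of a sequence of permutations and a sequence of positive stepsizes. A *trap* is a problem satisfying both assumptions, together with a point $W_0$, such that
$$\inf_{\text{schedules}}\ \inf_{t\ge0}\|\nabla f(W_t)\|_*>0 .$$
A trap thus defeats randomized rules, adaptive rules and rules that know the whole problem.

Our convergent schedules are *staged*. Stage $s\ge0$ consists of $\ell_s$ epochs. Its last stepsize is $\gamma_s$, and its other stepsizes sum to at most $\gamma_s/4$.

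## 3 Main Results

Define
$$\delta_N(\beta)=(1-\beta)\Big(1+\frac{\beta^{2N-1}}{1-\beta^N}\Big)-\frac1N .$$
By Lemma A.1, this function has a unique zero $\beta_N\in(0,1)$ and is positive exactly on $[0,\beta_N)$. For example, $\beta_2=1/\sqrt2$. All proofs are in Appendices A and B.

### 3.1 Convergence result

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and suppose that*
$$\text{(a)}\quad\beta\ge\beta_N\qquad\text{or}\qquad\text{(b)}\quad N\beta^N\ge4mn(1+a)^2 .$$
*Then the permutations of a staged schedule can be chosen so that the following hold.*

*(i) If $\ell_s=s+1$ and $\gamma_s=1/(s+1)$, then $\|\nabla f(W_t)\|_*\to0$.*

*(ii) Given $\varepsilon>0$, set $\Lambda=9+9\sqrt{r\rho}+27\sqrt{rD_0}/\varepsilon$, $\ell_s=1+\lceil a^{-1}\log\Lambda\rceil$ and $\gamma_s=\varepsilon/(27Lr)$. Then $\frac1T\sum_{t<T}\|\nabla f(W_t)\|_*\le\varepsilon$ for some*
$$T\le\Big(1+\frac{324Lr\Delta_f}{\varepsilon^2}\Big)\Big(2N+\frac{\log\Lambda}{1-\beta}\Big).$$

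*Under (a), the permutations of stage $s$ depend only on $(N,\beta,\ell_s)$. Under (b), they also depend on the component gradients at the first point of the stage.*

**Remark 3.1.** The coefficient $\beta$ does not depend on $\varepsilon$, even when $D_0>0$. The price is a designed order and very uneven stepsizes. Under (a), each permutation costs one sort. Case (b) serves to rule out traps and is not proposed as a practical method.

### 3.2 Failure for every schedule

Let $\phi(p)$ count the integers in $\{1,\dots,p\}$ congruent to $0,1,2$ or $4$ modulo $8$. Set $r_2=2$ and $r_N=2^{1+\phi(N-3)}$ for $N\ge3$. Then $r_N=\Theta(2^{N/2})$ and $r_{12}=64$.

**Theorem 3.2.**

*(i) Let $\beta<\beta_N$ and $r\ge r_N$. There are convex quadratic components with $L=D_1=D_0=1$, independent of $\beta$, and a nonempty open set of points $W_0$ such that every schedule satisfies*
$$f(W_t)=f(W_0),\qquad\nabla f(W_t)=\nabla f(W_0)\ne0\qquad(t\ge0). \tag{4}$$
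*The norm $\|\nabla f(W_0)\|_*$ can be any number in $(0,\sqrt{r_N}\,\delta_N(\beta))$.*

*(ii) Let $N\ge4$ and $r\ge2$. For Lebesgue-almost every $\beta$ with $a\ge\max\{3,\log N\}$, there are such components and an open set of starting points for which (4) holds.*

*(iii) Let $\beta\in[0,1)$ and $\min\{N,r\}\ge4\lceil3/(1-\beta)\rceil$. There is a convex trap on which every step of every schedule increases $f$.*

The two theorems match as follows.

**Corollary 3.1.** *For $N\ge2$ and $\beta\in[0,1)$, the following are equivalent:*

1. *$\beta\ge\beta_N$.*
2. *There is no trap of any matrix size.*
3. *A single schedule gives $\nabla f(W_t)\to0$ on all problems satisfying Assumptions 2.1 and 2.2, from all starting points.*

*Moreover, $N(1-\beta_N)\to a_*\approx0.5986$, the positive root of $e^{-a}+a^{-1}=(1-e^{-a})^{-1}$.*

**Corollary 3.2.** *Fix $m,n\ge2$ and let $N$ be sufficiently large. There is no $m\times n$ trap if*
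$$N(1-\beta)\le\log N-2\log\log N-\log(mn)-2 .$$
*There is one for almost every $\beta$ with $N(1-\beta)\ge\log N$.*

**Remark 3.2.** For $\beta=0.9$, $0.95$ and $0.99$, evaluating $\delta_N$ shows that traps first appear at $N=6$, $12$ and $60$. The exact threshold uses exponentially large matrices, but its order does not. By Theorem 3.2(iii), traps exist whenever $r\ge N$ and $a\ge16$. For $\beta=0.95$, they exist for all $N\ge240$ in size $240\times240$.

## 4 Conclusion

Data order and stepsizes can rescue fixed-momentum Muon on all problems exactly when $\beta\ge\beta_N$. For large $N$, this requires a memory $1/(1-\beta)$ of about $1.67$ epochs. For a fixed matrix size, about $1/\log N$ epochs suffice, and this is sharp outside a null set of coefficients.

These results concern the exact polar map. They do not imply that random reshuffling with monotone stepsizes converges above the threshold. We have not determined the sharp threshold for intermediate matrix sizes, or whether the null set can be removed.

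## Appendix A. Proofs of the Convergence Results

Define the probability vector
$$v_j=\frac{(1-\beta)\beta^{j-1}}{1-\lambda},\qquad j=1,\dots,N .$$
Let $\Pi$ be the convex hull of its rearrangements, and let $c=\mathbf 1/N\in\Pi$. An epoch multiplies the old buffer by $\lambda$ and adds the component gradients with weights $(1-\lambda)v'$. Here $v'$ is the vertex of $\Pi$ that gives $v_j$ to the $j$-th component from the end of the epoch. Choosing a permutation is therefore the same as choosing a vertex.

Throughout this appendix $\beta>0$, so the entries of $v$ are distinct. We use two classical facts.

- **Rado's theorem** [13]. A vector lies in the convex hull of the rearrangements of $z$ if and only if it has the same total as $z$ and, for each $j$, its $j$ largest entries sum to at most those of $z$. Equivalently, its $j$ smallest entries sum to at least those of $z$.
- **Faces** [14]. A face of $\Pi$ of dimension $N-q$ is, after relabeling coordinates, a product of $q$ such hulls, one for each block in a division of $v$ into consecutive blocks.

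### A.1 The threshold

For $p\ge2$, let $z_1>\dots>z_p$ be a geometric progression with ratio $\beta$ and mean $\bar z$. Summing successive differences gives
$$\kappa_p:=\frac{\bar z-z_p}{z_1-z_p}=\frac{\sum_{i=1}^{p-1}i\beta^i}{p\sum_{i=1}^{p-1}\beta^i}. \tag{5}$$

**Lemma A.1.** *The sequence $\kappa_p$ is nonincreasing in $p$. The function $\delta_N$ has a unique zero $\beta_N\in(0,1)$, and*
$$\beta\ge\beta_N\iff\delta_N(\beta)\le0\iff\lambda+\kappa_N\ge1 .$$
*Moreover, $\beta_N$ increases with $N$, and $N(1-\beta_N)\to a_*$.*

*Proof.* Write $\beta=e^{-2b}$ and $F(x)=x\coth(bx)-\coth b$. Evaluating the sums in (5) gives $1-2\kappa_p=F(p-1)/p$. The function $F$ is convex and increasing, with $F(1)=0$. Hence $F(x)\le(x-1)F'(x)$, so $F(x)/(x+1)$ is nondecreasing for $x\ge1$. This proves the first claim.

Since $1/N=v_N+\kappa_N(v_1-v_N)$, we have
$$\delta_N=(1-\lambda)v_1+\lambda v_N-\frac1N=(v_1-v_N)(1-\lambda-\kappa_N).$$
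By (5), $N\kappa_N$ is the mean of a distribution with weights proportional to $\beta^i$. Its derivative in $\log\beta$ is a variance, hence nonnegative. Thus $\lambda+\kappa_N$ increases strictly from $1/N$ to $3/2$ on $(0,1)$, which gives the equivalences. It decreases strictly in $N$, so $\beta_N$ increases.

For $\beta=1-a/N$ with $a>0$ fixed, Riemann sums give
$$\lambda+\kappa_N\to e^{-a}+\frac{\int_0^1xe^{-ax}\,dx}{\int_0^1e^{-ax}\,dx}=e^{-a}+\frac1a-\frac1{e^a-1}.$$
The limit is strictly decreasing and equals one at $a_*$. Evaluating on either side of $a_*$ proves the last claim. ∎

### A.2 Balancing the buffer

The next lemma makes the threshold exact.

**Lemma A.2.** *Let $\beta\ge\beta_N$ and $y\in\Pi$. Let $v'$ be a vertex whose entries are ordered like those of $y$. Then*
$$y':=\frac{y-(1-\lambda)v'}{\lambda}\in\Pi .$$

*Proof.* Relabel so that $y_1\ge\dots\ge y_N$ and $v'=v$. The map $y\mapsto y'$ is affine on the polytope $\Pi^\downarrow$ of nonincreasing vectors in $\Pi$. It suffices to treat its extreme points.

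*Step 1: the extreme points are block averages of $v$.* Let $Y_j$ and $V_j$ be the partial sums of $y$ and $v$, so $Y_0=0$ and $Y_N=1$. In the $N-1$ remaining variables, $\Pi^\downarrow$ is defined by
$$Y_j\le V_j,\qquad 2Y_j\ge Y_{j-1}+Y_{j+1}\qquad(1\le j<N).$$
The two constraints with the same index cannot both be tight, because $2V_j>V_{j-1}+V_{j+1}\ge Y_{j-1}+Y_{j+1}$. An extreme point has at least $N-1$ tight constraints, hence exactly one for each $j$. It is therefore obtained by cutting $v$ into consecutive blocks and replacing the entries of each block by their mean.

*Step 2: one block.* Let $z_1>\dots>z_p$ be a block. It suffices to show that the corresponding entries
$$z_i'=\frac{\bar z-(1-\lambda)z_i}{\lambda}$$
of $y'$ lie in the convex hull of the rearrangements of $z$. This is immediate for $p=1$.

For $p\ge2$, the sequence $z'$ is increasing. By Rado's theorem, we must show that the partial sums of $d_i=z_i'-z_{p+1-i}$ are nonnegative, their total being zero. The sequence $d$ is concave because $z$ is convex. Also, by Lemma A.1,
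$$d_1=\frac{(z_1-z_p)(\lambda+\kappa_p-1)}{\lambda}\ge0 .$$
A concave sequence that starts nonnegative stays negative once it becomes negative. Its partial sums therefore first rise and then fall to the total, which is zero. ∎

In fixed dimension, only a linear image of the weights needs to be balanced.

**Lemma A.3.** *Assume (b). Let $Z:\mathbb R^N\to\mathbb R^{m\times n}$ be linear with $Z(c)=0$. For every $y\in\Pi$, there are a vertex $v'$ and a point $y'\in\Pi$ with $Z(y)=Z(v')+\lambda Z(y')$.*

*Proof.* We first show that
$$\sum_iu_i=0,\quad\|u\|_\infty\le\frac{1-\lambda}{4N}\quad\Longrightarrow\quad c+u\in\Pi. \tag{6}$$
The function $H(x)=(1-\beta^x)/(1-\lambda)-x/N$ is concave and vanishes at $0$ and $N$. It satisfies
$$H(N/2)=\frac{1-\lambda}{2(1+\sqrt\lambda)^2}\ge\frac{1-\lambda}8 .$$
Hence $H(j)\ge\min\{j,N-j\}(1-\lambda)/(4N)$. Any $j$ entries of $u$ sum to at most $\min\{j,N-j\}\|u\|_\infty$, so Rado's theorem gives (6).

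Let $\tilde y$ be an extreme point of $\{x\in\Pi:Z(x)=Z(y)\}$. The face of $\Pi$ containing $\tilde y$ in its relative interior has dimension at most $mn$. Otherwise, some nonzero direction along that face would lie in $\ker Z$. Each block of the face thus has at most $mn+1$ entries, and any vertex $v'$ of the face satisfies
$$\|\tilde y-v'\|_\infty\le mn(1-\beta)v_1=mn(1-\lambda)v_1^2 .$$
Since $\lambda\le e^{-a}\le1/(1+a)$, we have $Nv_1=a/(1-\lambda)\le1+a$. Condition (b) now gives $\|\tilde y-v'\|_\infty\le\lambda(1-\lambda)/(4N)$. By (6), the point $y'=c+(\tilde y-v')/\lambda$ lies in $\Pi$, and it has the required property. ∎

**Lemma A.4.** *Assume (a) or (b), and fix $X$ and $\ell\ge1$. There is a run of $\ell$ epochs whose total component weights $w$ in the final buffer satisfy $\sum_iw_i=1-\lambda^\ell$ and*
$$\Big\|\sum_iw_i\big(\nabla f_i(X)-\nabla f(X)\big)\Big\|_*\le\lambda^{\ell-1}\big(\sqrt{r\rho}\,\|\nabla f(X)\|_*+\sqrt{rD_0}\big).$$
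*Under (a), the run depends only on $(N,\beta,\ell)$.*

*Proof.* Let $Z(y)=\sum_iy_i(\nabla f_i(X)-\nabla f(X))$. Starting from $y^{(0)}=c$, apply Lemma A.2 or Lemma A.3 repeatedly to obtain vertices $v^{(k)}$ and points $y^{(k+1)}\in\Pi$. Run the epochs in the reverse order $v^{(\ell-1)},\dots,v^{(0)}$, so that
$$w=(1-\lambda)\sum_{k<\ell}\lambda^kv^{(k)}.$$
Under (a), telescoping gives $w=c-\lambda^\ell y^{(\ell)}$. Under (b), it gives $Z(w)=-(1-\lambda)\lambda^\ell Z(y^{(\ell)})$. In both cases $\|Z(w)\|_*\le\lambda^\ell\|Z(y^{(\ell)})\|_*$. The entries of $y^{(\ell)}$ lie in $[0,v_1]$, and $v_1=1/\sum_{j<N}\beta^j\le1/(N\lambda)$. Now apply (3). ∎

### A.3 Proof of Theorem 3.1

Let $X_s$ and $B_s$ be the iterate and the buffer on entering stage $s$. Use the permutations of Lemma A.4 at $X_s$, and set $\theta_s=\lambda^{\ell_s-1}$. Define
$$g_s=\|\nabla f(X_s)\|_*,\qquad b_s=\|B_s-\nabla f(X_s)\|_*,\qquad e_s=\|B_{s+1}-\nabla f(X_s)\|_* .$$
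Every gradient in the stage is evaluated within spectral distance $\gamma_s/4$ of $X_s$. Also,
$$X_{s+1}=X_s-\gamma_s\mathrm P(B_{s+1})+R_s,\qquad\|R_s\|_2\le\gamma_s/4 .$$
Hence (2) and Lemma A.4 give
$$e_s\le\theta_s\big(b_s+\sqrt{r\rho}\,g_s+\sqrt{rD_0}\big)+\tfrac14Lr\gamma_s,\qquad b_{s+1}\le e_s+\tfrac54Lr\gamma_s. \tag{7}$$
Since $\langle G,\mathrm P(B)\rangle\ge\|G\|_*-2\|G-B\|_*$, smoothness yields
$$f(X_{s+1})\le f(X_s)-\tfrac34\gamma_sg_s+2\gamma_se_s+Lr\gamma_s^2 .$$

Let $\Phi_s=f(X_s)+\gamma_sb_s/4\ge f^*$. Using $\gamma_{s+1}\le\gamma_s$ and the second bound in (7), we obtain
$$\Phi_{s+1}\le f(X_s)-\tfrac34\gamma_sg_s+\tfrac94\gamma_se_s+\tfrac{21}{16}Lr\gamma_s^2 .$$
Whenever $9\theta_s\max\{1,\sqrt{r\rho}\}\le1$, the first bound in (7) then gives
$$\Phi_{s+1}\le\Phi_s-\tfrac12\gamma_sg_s+\tfrac94\theta_s\gamma_s\sqrt{rD_0}+2Lr\gamma_s^2. \tag{8}$$
Finally, every iteration $t$ of stage $s$ satisfies
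$$\|\nabla f(W_t)\|_*\le g_s+\tfrac14Lr\gamma_s. \tag{9}$$

**Part (i).** Inequality (8) holds for all large $s$, and its error terms are summable. Thus $\sum_s\gamma_sg_s<\infty$, and so $\liminf g_s=0$. Moreover, $|g_{s+1}-g_s|\le\frac54Lr\gamma_s$. For any $\tau>0$, each passage of $g_s$ from above $2\tau$ to below $\tau$ therefore contributes at least $4\tau^2/(5Lr)$ to the sum. There are only finitely many such passages, so $g_s\to0$. Now use (9).

**Part (ii).** Here $\gamma_s=\gamma$ is constant and $\theta_s\le1/\Lambda$, so (8) holds for all $s$. Sum it over $S$ stages. Since $\Phi_0=f(W_0)+\gamma g_0/4$, the term $\gamma g_0/4$ can be absorbed into the gradient sum. With (9) and $T=S\ell_0N$, this gives
$$\frac1T\sum_{t<T}\|\nabla f(W_t)\|_*\le\frac{4\Delta_f}{\gamma S}+\frac{9\sqrt{rD_0}}\Lambda+9Lr\gamma .$$
For $S=1+\lfloor324Lr\Delta_f/\varepsilon^2\rfloor$, each term is at most $\varepsilon/3$. ∎

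## Appendix B. Proofs of the Failure Results

Define the component weights in $M_t$ and their centered version by
$$w_{t,i}=(1-\beta)\sum_{s\le t:\ i_s=i}\beta^{t-s},\qquad u_t=w_t-(1-\beta^{t+1})c .$$
They depend on the order but not on the stepsizes.

### B.1 Imbalance of the weights

**Lemma B.1.** *For every order and every $t$, we have $u_{t,i_t}\ge\delta_N(\beta)$.*

*Proof.* Write $t=kN+j$ with $0\le j<N$. The weight of $i_t$ is smallest if this component came first in every earlier epoch. Thus
$$w_{t,i_t}\ge1-\beta+(\beta^{j+1}-\beta^{t+1})v_N .$$
Since $\beta^{j+1}\ge\lambda$ and $v_N\le1/N$, it follows that
$$u_{t,i_t}\ge1-\beta+\beta^{j+1}v_N-\frac1N+\beta^{t+1}\Big(\frac1N-v_N\Big)\ge\delta_N(\beta).\qquad∎$$

When $N\lambda<1$, even a single prescribed component typically cannot be balanced.

**Lemma B.2.** *Let $N\ge4$ and $\bar\beta=1-\max\{3,\log N\}/N$. For almost every $\beta\in(0,\bar\beta]$, the infimum of $|u_{t,1}|$ over all orders and all $t$ is positive.*

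*Proof.* *Step 1: one visiting pattern.* For a finite set $S$ of nonnegative integers, let $F_S(\beta)=N(1-\beta)\sum_{j\in S}\beta^j$. Suppose that $\beta\le\bar\beta$ and $|F_S(\beta)-1|\le1/20$. Since $N(1-\beta)\ge3$, each $j\in S$ has $\beta^j\le0.35$. Hence $j(1-\beta)/\beta\ge j\log(1/\beta)>1.04$, and
$$F_S'(\beta)=N\sum_{j\in S}\beta^j\Big(\frac{j(1-\beta)}\beta-1\Big)\ge0.04\,F_S(\beta)>\frac1{30}.$$
So $F_S$ can cross the band $[0.95,1.05]$ only upward, and therefore at most once. For $\tau\le1/20$, the set $\{\beta\in(0,\bar\beta]:|F_S(\beta)-1|\le\tau\}$ thus has measure at most $60\tau$.

*Step 2: counting patterns.* Each $u_{t,1}$ is a polynomial in $\beta$ with rational coefficients and nonzero constant term. It is therefore nonzero at every transcendental $\beta$.

Suppose that the infimum vanishes at such a $\beta$, and fix $\ell\ge1$. Only finitely many values of $u_{t,1}$ occur for $t<\ell N$. Hence some order and some $t\ge\ell N$ give $|u_{t,1}|\le\beta^{\ell N}$. Put $S=\{0\le j<\ell N:i_{t-j}=1\}$. The older terms contribute at most $\beta^{\ell N}$, in the sense that
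$$|Nu_{t,1}-(F_S(\beta)-1)|\le N\beta^{\ell N}.$$
Therefore $|F_S(\beta)-1|\le2N\bar\beta^{\ell N}$.

The set $S$ is determined by $t\bmod N$ and the positions of component $1$ in $\ell+1$ epochs. There are at most $N^{\ell+2}$ possibilities. By Step 1, for all large $\ell$ the exceptional coefficients have outer measure at most
$$120N^3(N\bar\beta^N)^\ell .$$
This tends to zero because $\bar\beta^N<e^{-\log N}=1/N$. ∎

### B.2 From imbalance to a trap

We need a linear map $C$ from $\mathbb R^d$ to the traceless symmetric $k\times k$ matrices such that
$$C(z)^2=|z|^2I. \tag{10}$$
For $d=1$, take $C(z)=\operatorname{diag}(z,-z)$. For $d\ge2$, the Hurwitz–Radon theorem [15] gives a linear family $B(x)$, $x\in\mathbb R^{d-1}$, of real square matrices of size $2^{\phi(d-2)}$ with $B(x)^\top B(x)=|x|^2I$. As in [16], take
$$C(x_0,x)=\begin{pmatrix}x_0I&B(x)^\top\\B(x)&-x_0I\end{pmatrix}.$$
For $d=N-1$, this construction has size $k=r_N$. We pad all $k\times k$ matrices with zeros to size $m\times n$; padding commutes with $\mathrm P$.

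**Lemma B.3.** *Let $C$ satisfy (10) with $k\le r$. Let $z_1,\dots,z_N\in\mathbb R^d$ have norm at most one and sum to zero. Suppose that $|\sum_iw_{t,i}z_i|\ge\delta>0$ for every order and every $t$. Define*
$$x(W)=\frac{\langle I_k,W\rangle}{\sqrt k},\qquad f_i(W)=\frac12x(W)^2+\frac{\langle C(z_i),W\rangle}{\sqrt k}.$$
*Then the assumptions hold with $L=D_1=D_0=1$. If $0<|x(W_0)|<\delta$, then (4) holds and $\|\nabla f(W_0)\|_*=\sqrt k\,|x(W_0)|$.*

*Proof.* We have $f=x^2/2$ and $\nabla f_i=(xI_k+C(z_i))/\sqrt k$. Thus $\|\nabla f_i\|_F^2=x^2+|z_i|^2$, which gives the constants.

Suppose that $x(W_s)=x_0$ for all $s\le t$, and put $\zeta=\sum_iw_{t,i}z_i$. Then
$$\sqrt k\,M_t=(1-\beta^{t+1})x_0I_k+C(\zeta).$$
The eigenvalues of $C(\zeta)$ are $\pm|\zeta|$. Since $|x_0|<|\zeta|$, the shift changes none of their signs. Hence $\mathrm P(M_t)=C(\zeta)/|\zeta|$, which is traceless. So $x(W_{t+1})=x_0$ for every $\eta_t$, and induction proves (4). ∎

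### B.3 Proof of Theorem 3.2

**Part (i).** Let $z_i=\mathbf e_i-c\in\mathbf 1^\perp\cong\mathbb R^{N-1}$, where $\mathbf e_i$ is the $i$-th standard basis vector. Then $\sum_iw_{t,i}z_i=u_t$. By Lemma B.1, Lemma B.3 applies with $\delta=\delta_N(\beta)$ and $k=r_N$.

**Part (ii).** Let $d=1$, $z_1=1-1/N$, and $z_i=-1/N$ for $i\ge2$. Then $\sum_iw_{t,i}z_i=u_{t,1}$. Apply Lemmas B.2 and B.3 with $k=2$.

**Part (iii).** Put $q=\lceil3/(1-\beta)\rceil$ and $d=4q$. Split the components into $d$ classes of nearly equal size, so that class $j$ holds a fraction $p_j\ge1/(2d)$ of them. Let $j(i)$ be the class of $i$, and define
$$x(W)=\sum_{j\le d}W_{jj},\qquad h(x)=\frac{\sqrt{1+x^2}}{4d},\qquad f_i(W)=h(x(W))+W_{j(i)j(i)}-\sum_{j\le d}p_jW_{jj}.$$
These components are convex and satisfy both assumptions, and $f=h\circ x$.

The buffer is diagonal, with
$$\frac{(M_t)_{jj}}{1-\beta^{t+1}}=\omega_j-p_j+\mu\qquad(j\le d).$$
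Here $\omega_j$ is the share of the total weight carried by class $j$. The number $\mu$ is an average of values of $h'$, so $|\mu|<1/(4d)$. The entry is therefore negative unless $\omega_j>1/(4d)$.

The last $q$ iterations visit at most $q$ classes. All older iterations have total share at most $\beta^q\le e^{-3}<1/16$, so fewer than $q$ further classes have $\omega_j>1/(4d)$. At most $2q-1$ of the $4q$ entries are thus nonnegative, and
$$x(W_{t+1})\ge x(W_t)+2\eta_t .$$
If $x(W_0)>0$, both $f(W_t)$ and $\|\nabla f(W_t)\|_*=d\,h'(x(W_t))$ increase at every step. ∎

### B.4 Proofs of the corollaries

In Corollary 3.1, statement 1 implies statement 3 by Theorem 3.1(i) under (a). Statement 3 implies statement 2 by definition, and statement 2 implies statement 1 by Theorem 3.2(i). The limit is part of Lemma A.1.

For Corollary 3.2, the first condition gives $1+a\le\log N$, and hence $\beta^N=(1-o(1))e^{-a}$ uniformly. For large $N$,
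$$N\beta^N\ge(1-o(1))\,e^2mn\log^2N\ge4mn(1+a)^2 .$$
Theorem 3.1 under (b) then excludes traps. The second assertion is Theorem 3.2(ii). ∎
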